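# Horizon-Independent Optimal Prediction with Log-Loss in Arbitrary Classes of Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction under logarithmic loss in continuous time, against an arbitrary class of mutually absolutely continuous Lévy processes. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013) found that exactly three one-dimensional exponential families have a minimax strategy that does not depend on the time horizon. We show that in continuous time these three generate every example, parametric or not. Suppose that the conditional minimax regret is finite after every initial segment of positive length, and that it grows sublinearly. Then the minimax strategy is horizon-independent if and only if the class is dense in a finite product of Gaussian, Gamma and Tweedie 3/2 families. No smoothness, exponential form or finite dimension is assumed.

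## 1. Introduction

In online learning under logarithmic loss, a forecaster watches data arrive and assigns a probability distribution to what comes next. It pays the negative logarithm of the density that it gave to the outcome. Its *regret* is the excess of its total loss over that of the best expert in a reference class, and it tries to keep the worst-case regret small.

When the horizon is known, the optimal strategy is normalized maximum likelihood (NML; Shtarkov, 1987). For most unbounded classes NML does not exist. One then reveals an initial segment of the data before prediction starts, and the optimal strategy becomes *conditional* NML (CNML; Grünwald, 2007). Both strategies integrate over all possible futures, and both change when the horizon changes. Sequential NML (SNML; Rissanen and Roos, 2007) avoids this by treating each round as the last.

For which classes is nothing lost by ignoring the horizon? These are the classes in which exact minimax prediction needs no backward induction. For regular parametric models, Hedayati and Bartlett (2012) showed that they are also the classes in which the Bayesian strategy with Jeffreys prior is exactly minimax. Bartlett et al. (2013) proved that, among one-dimensional exponential families, only the Gaussian, Gamma and Tweedie 3/2 families qualify. They left higher dimensions open, and they conjectured that unconditional NML is horizon-dependent for arbitrary models. Harremoës (2018) conjectured that every smooth finite-dimensional example is an exponential family. He considered a complete list in two or more dimensions to be out of reach, because the method leads to complicated partial differential equations.

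In this paper we answer the question for prediction in continuous time. The counterpart of an i.i.d. expert is then a process with stationary independent increments. The setting includes white noise regression with any class of signals, Poisson observation with any class of intensities of common support, and multivariate exponential dispersion models with arbitrary weights (Jørgensen, 1997).

We assume that the experts are mutually absolutely continuous, that CNML exists after any positive amount of data, and that the regret is sublinear. Our main result, Theorem 7, is that **the horizon-independent classes are exactly the dense subsets of finite products of the three families.** Thus, in this setting, higher dimensions bring no new examples, there are no nonparametric examples, and both conjectures hold. Section 4 shows that none of the three assumptions can be dropped.

The proof solves no partial differential equation. We show that the posterior, suitably scaled, is itself a Lévy process, with the sample size as its time. Apart from a Brownian component, this process can move the logarithm of the jump intensity only by downward jumps and their compensation. Its covariance is therefore a positivity-preserving projection, and such a projection splits the model into independent one-dimensional factors.

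Several ingredients have precedents. For finite-dimensional exponential families, Harremoës (2018) identified the posterior with a Legendre-dual family whose saddlepoint approximation is exact. Such families were studied by Daniels (1980), Barndorff-Nielsen and Blæsild (1983) and Blæsild and Jensen (1985). The existence of dual families is studied by Letac (2022) and Yahata (2027). The structure of positive projections goes back to Douglas (1965) and Ando (1966).

Section 2 gives the setting and Section 3 the results. Section 4 discusses their scope. Proofs that are only sketched in Section 3 are given in full in the appendix.

## 2. Set-Up

Let $H$ be a separable Hilbert space, and let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $E$. The data are a cylindrical Brownian motion $W$ on $H$ and a point measure $N$ on $(0,\infty)\times E$. Under the reference law $P$, the process $W$ is standard and $N$ is an independent Poisson measure with intensity $dt\otimes\lambda$. Expectation under $P$ is written $\mathbb E$.

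The data up to time $t$ generate a $\sigma$-field $\mathcal F_t$ and take values in a standard Borel space $\mathcal X_t$. By taking increments we identify $\mathcal X_{s+t}$ with $\mathcal X_s\times\mathcal X_t$, and we call the pieces *blocks*.

An *expert* is a pair $\theta=(a,\rho)$ with $a\in H$, $\rho\ge0$ and $\int(\sqrt\rho-1)^2d\lambda<\infty$. Under its law $P_\theta$, the process $W$ has drift $a$ and $N$ has intensity $dt\otimes\rho\lambda$. The expert is *positive* if $\rho>0$ almost everywhere. Put

$$
\Delta(\theta,\theta')^2=\tfrac18|a-a'|^2+\tfrac12\int\big(\sqrt\rho-\sqrt{\rho'}\big)^2d\lambda,
$$
$$
D(\theta\|\theta')=\tfrac12|a-a'|^2+\int\Big(\rho\ln\frac{\rho}{\rho'}-\rho+\rho'\Big)d\lambda .
$$

The experts form a complete separable metric space under $\Delta$, and $D\ge2\Delta^2$. We use two standard facts (Jacod and Shiryaev, 2003, Chapter IV; Sato, 1999, §33; Takahashi, 1990).

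- **(F1)** On $\mathcal F_t$, the law $P_\theta$ has a density $p_\theta(t)$ with respect to $P$, which is positive if $\theta$ is positive. The Hellinger affinity of two experts on $\mathcal F_t$ is $e^{-t\Delta^2}$, and their Kullback–Leibler divergence is $tD$.
- **(F2)** Every law that has stationary independent increments and is absolutely continuous with respect to $P$ on each $\mathcal F_t$ is the law of an expert.

A *model* is any nonempty set $\Theta$ of positive experts. Every class of Lévy processes on $\mathbb R^d$ that are mutually absolutely continuous over finite times has this form. Fix a countable dense set $\Theta_0\subseteq\Theta$, and define the maximized likelihood

$$L_t=\sup_{\theta\in\Theta_0}p_\theta(t).$$

The map $\theta\mapsto p_\theta(t)$ is continuous in $L^1(P)$. Hence $L_t$ is the essential supremum over $\Theta$, and it depends only on the closure of $\Theta$.

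A forecaster who has seen $\mathcal F_m$ and predicts up to time $n$ with conditional density $q$ has regret $\ln\big(L_n/(L_mq)\big)$. The CNML strategy makes this the same for all continuations and is therefore minimax. The strategy and its regret are

$$
q_{m,n}=\frac{L_n}{\mathbb E[L_n\mid\mathcal F_m]},\qquad R(m,n)=\ln\frac{\mathbb E[L_n\mid\mathcal F_m]}{L_m}.
$$

We assume throughout that the game is defined and that the model can be learned:

- **(A1)** $\mathbb E[L_n\mid\mathcal F_m]<\infty$ almost surely, for all $0<m<n$.
- **(A2)** $R(1,n)/n\to0$ in probability as $n\to\infty$.

The model is *horizon-independent* if

$$
\mathbb E[q_{m,n}\mid\mathcal F_t]=q_{m,t}\qquad\text{for all }0<m<t<n. \tag{1}
$$

This says that the optimal predictions up to time $t$ are the same for all horizons $n\ge t$. Equivalently, SNML agrees with CNML on every grid of observation times.

## 3. Main Results

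We reach the main result, Theorem 7, through four lemmas and two theorems. Theorem 5 contains the central idea, so we prove it here, together with Theorem 7. The other proofs are sketched here and completed in the appendix.

### 3.1 Definitions

Let $\theta_0=(a_0,\rho_0)$ be a positive expert, and let $v\ge0$ be a function on $E$. Consider the image under $v$ of the restriction of $\rho_0\lambda$ to $\{v>0\}$. We say that $v$ is of *Gamma type* if this image is $kx^{-1}e^{-x}dx$ for some $k>0$, and of *Tweedie type* if it is $ke^{-x}dx$.

**Definition (product family).** Let $H_0\subseteq H$ be a finite-dimensional subspace. Let $v_1,\dots,v_r$ have disjoint supports, each being of Gamma or Tweedie type. The *product family* with base $\theta_0$ is

$$
\mathcal M=\Big\{\Big(a_0+h,\ \rho_0\exp\sum_i(1-\beta_i)v_i\Big):h\in H_0,\ \beta\in(0,\infty)^r\Big\}.
$$

Its *dimension* is $d=\dim H_0+r$, which may be zero.

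Under a member of $\mathcal M$, the processes $X_i(t)=\int_{(0,t]\times E}v_i\,dN$ are independent. In the Gamma case $X_i$ is a Gamma process. In the Tweedie case it is a compound Poisson process with exponential jumps, whose marginals form the Tweedie family of order 3/2. Taking $\theta_0$ as the reference law, the likelihood is

$$
e^{W_t(h)-t|h|^2/2}\prod_{\text{Gamma}}\beta_i^{k_it}e^{(1-\beta_i)X_i(t)}\prod_{\text{Tweedie}}e^{(1-\beta_i)X_i(t)-k_it(1/\beta_i-1)}. \tag{2}
$$

Jeffreys prior $J$ is the product of Lebesgue measure $dh$, of $\beta_i^{-1}d\beta_i$ for each Gamma factor, and of $\beta_i^{-3/2}d\beta_i$ for each Tweedie factor.

A $\Delta$-convergent sequence has a subsequence along which $\rho$ converges almost everywhere, and $\beta_i=0$ does not define an expert. It follows that $\mathcal M$ is closed within the set of positive experts, and that its topology is that of the parameters $(h,\beta)$.

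**Definition (saturation).** The *saturation* $\Theta^*$ of a model is the set of all experts $\theta$, positive or not, such that $p_\theta(t)\le L_t$ almost surely for every dyadic rational $t>0$. It is closed and contains $\Theta$. We write $D(q\|\Theta^*)=\inf_{\theta\in\Theta^*}D(q\|\theta)$.

### 3.2 Lemmas on the Abstract Consequences of Horizon Independence

In this subsection $\Theta$ is horizon-independent. The first lemma produces a prior, although the model has no parameterization yet.

**Lemma 1.** *There is a nonincreasing function $C:(0,\infty)\to(0,\infty)$ such that $R(m,n)=\ln\big(C(m)/C(n)\big)$ and $C(t)^{1/t}\to1$ as $t\to\infty$. There is also a measure $\pi$ on $\Theta^*$, finite on bounded sets, such that for every $t>0$,*

$$
\int p_\theta(t)\,\pi(d\theta)=C(t)L_t\quad\text{almost surely}. \tag{3}
$$

*Proof sketch.* By (1), a deterministic multiple of $L_t$ defines a consistent family of $\sigma$-finite measures. Their extension is exchangeable at every dyadic scale, and de Finetti's theorem gives $\pi$.

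The next lemma is a nonparametric version of the constancy of the Jeffreys integral used by Bartlett et al. (2013). Note that $q$ may lie outside the model.

**Lemma 2.** *The function $C$ is the Laplace transform of a measure $F$ on $[0,\infty)$. For every expert $q$ with $D(q\|\Theta^*)<\infty$ and every $t>0$,*

$$
\int e^{-tD(q\|\theta)}\,\pi(d\theta)=C(t)\,e^{-tD(q\|\Theta^*)}. \tag{4}
$$

*Proof sketch.* Martingale convergence extends (3) to data in which one block is repeated many times. Uniqueness in the moment problem then extends it to fractional powers of the likelihood. The law of large numbers under $P_q$ gives (4).

**Lemma 3.** *Closed bounded subsets of $\Theta^*$ are compact, and the infimum $D(q\|\Theta^*)$ is attained whenever it is finite.*

*Proof sketch.* By (4), all balls of a given radius have $\pi$-mass bounded below. A bounded set therefore cannot contain infinitely many disjoint ones.

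### 3.3 Splitting the Model and Stating the Main Theorem

We first record that product families are examples. For a single factor this is due to Bartlett et al. (2013).

**Lemma 4.** *Fix $t>0$ and any values of the statistics in (2), with $X_i(t)>0$ for Gamma factors and $X_i(t)\ge0$ for Tweedie factors. The $J$-integral of (2) equals its supremum times $C_{\mathcal M}(t)$. Here $C_{\mathcal M}$ is a product with one term*

$$
\sqrt{2\pi/t},\qquad \Gamma(kt)\,e^{kt}(kt)^{-kt},\qquad \sqrt{\pi/(kt)} \tag{5}
$$

*for each Gaussian dimension, Gamma factor and Tweedie factor, respectively. Each term $c(t)$ satisfies $1/(2t)\le-c'(t)/c(t)\le1/t$.*

*Proof sketch.* The three integrals are the normalizing constants of the normal, Gamma and inverse Gaussian laws.

Now let $\Theta$ be horizon-independent, and fix a positive expert $\theta_0\in\Theta^*$. Replacing $W_t$ by $W_t-ta_0$ and $\lambda$ by $\rho_0\lambda$, we may assume that $\theta_0=(0,1)$. Write $\ell=\ln\rho$, and put

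$$
U(\theta)=D(\theta_0\|\theta)=\tfrac12|a|^2+\int(e^\ell-1-\ell)\,d\lambda,\qquad \pi_t=\frac{e^{-tU}}{C(t)}\,\pi .
$$

By Lemma 2, $\pi_t$ is a probability measure on $B(\theta_0)=\{\theta\in\Theta^*:U(\theta)<\infty\}$. It is the posterior after $t$ units of data that look exactly like $\theta_0$.

**Theorem 5.** *There are a finite-dimensional subspace $H_0\subseteq H$ and at most countably many nonzero functions $v_i\ge0$ in $L^2(\lambda)$, with disjoint supports, for which the following holds. Under every $\pi_t$ we have $\ell=\sum_iz_iv_i$, the variables $a,z_1,z_2,\dots$ are independent, and $\sqrt t\,a$ is standard normal on $H_0$.*

*Moreover, put $A_i(z)=\int(e^{zv_i}-1-zv_i)\,d\lambda$. Then for each $i$:*

1. *The law of $z_i$ under $\pi_t$ is $e^{-tA_i}\pi^i/C_i(t)$, for a measure $\pi^i$ that does not depend on $t$.*
2. *The law of $tz_i$ is the time-$t$ law of a nonzero centered Lévy process with no Gaussian part and no positive jumps. Its cumulant generating function $t\psi_i$ is finite near $0$.*
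3. *For $s$ near $0$, $A_i(\psi_i'(s))=s\psi_i'(s)-\psi_i(s)$.*

*Proof.* **Step 1: the posterior is a Lévy process.** A *test function* is a bounded function on $E$ that vanishes outside a set of finite measure. Let $\xi=(h,f)$, with $h\in H$ and $f$ a test function, and put

$$\langle\xi,\theta\rangle=\langle h,a\rangle+\int f\ell\,d\lambda.$$

This is finite on $B(\theta_0)$, because $U<\infty$ makes $\ell$ integrable over sets of finite measure.

Call $\xi$ *admissible* if $\inf f>-1$. In that case $q_\xi=(h,1+f)$ is an expert. On $\Theta^*$, the divergence $D(q_\xi\|\theta)$ is finite exactly on $B(\theta_0)$, where it equals $\kappa(\xi)+U(\theta)-\langle\xi,\theta\rangle$, with

$$
\kappa(\xi)=\tfrac12|h|^2+\int\big((1+f)\ln(1+f)-f\big)\,d\lambda .
$$

Lemmas 2 and 3 therefore give

$$
\int e^{t\langle\xi,\theta\rangle}\,d\pi_t=e^{t\Psi(\xi)},\qquad
\Psi(\xi)=\max_{\theta\in B(\theta_0)}\big\{\langle\xi,\theta\rangle-U(\theta)\big\},\qquad 0\le\Psi\le\kappa. \tag{6}
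$$

The lower bound comes from $\theta=\theta_0$, and the upper bound from $D\ge0$.

Small linear combinations of any $\xi_1,\dots,\xi_k$ are admissible. So (6) shows that the laws of $(t\langle\xi_j,\theta\rangle)_{j\le k}$ under $\pi_t$, for $t>0$, are the marginals of a Lévy process with exponential moments near $0$. Since $\kappa(s\xi)=\frac{s^2}2(|h|^2+\|f\|_2^2)+O(|s|^3)$, this process is centered. For the same reason its covariance at time $1$ is given by a positive semidefinite contraction on $H\oplus L^2(\lambda)$.

Let $\hat\theta(\xi)$ be a maximizer in (6). For every $\eta$ and small $|s|$ we have $\Psi(\xi+s\eta)\ge\Psi(\xi)+s\langle\eta,\hat\theta(\xi)\rangle$. Since $\Psi$ is a cumulant generating function, it is differentiable in $s$, and so

$$
\langle\eta,\hat\theta(\xi)\rangle=\partial_\eta\Psi(\xi). \tag{7}
$$

**Step 2: its jumps are negative.** A centered real Lévy process has cumulant generating function $\frac12\sigma^2s^2+\int(e^{sx}-1-sx)\Lambda(dx)$ at time $1$, and both terms are nonnegative. A Gaussian part forces quadratic growth in $s$. Jumps with the sign of $s$ force exponential growth.

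By (6), $\Psi(sh,0)\le s^2|h|^2/2$ for all real $s$, so the coordinates $(h,0)$ have no jumps. If $f\ge0$, then $\Psi(0,sf)=O(s\ln s)$ as $s\to+\infty$, so the coordinate $(0,f)$ has no Gaussian part and no positive jumps. Every test function is a difference of nonnegative ones. Hence the two kinds of coordinates are independent, and the covariance has the form $K_H\oplus K$.

For test functions $f_1,\dots,f_k$ with joint Lévy measure $\Lambda$, we thus have

$$
\Psi\Big(h,\sum_js_jf_j\Big)=\tfrac12\langle h,K_Hh\rangle+\int(e^{s\cdot x}-1-s\cdot x)\,\Lambda(dx),\qquad
\langle f_i,Kf_j\rangle=\int x_ix_j\,d\Lambda, \tag{8}
$$

where $x_j\le0$ almost everywhere whenever $f_j\ge0$. Two consequences follow:

- $K$ maps nonnegative functions to nonnegative functions.
- If $f_i,f_j\ge0$ and $\langle f_i,Kf_j\rangle=0$, then $x_ix_j=0$ almost everywhere. In particular, coordinates given by pairwise uncorrelated nonnegative test functions are independent.

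**Step 3: its covariance is a projection.** By (7) and (8), $\hat\theta(h,0)$ has $a=K_Hh$ and $\ell=0$. Substituting this in (6) gives $\langle h,K_Hh\rangle=|K_Hh|^2$, so $K_H^2=K_H$.

Next let $f\ge0$ be a test function, and let $\varepsilon>0$ be small. The expert $\hat\theta(0,-\varepsilon f)$ has $a=0$. Denote its log-intensity by $\ell_\varepsilon$. Applying (7) and (8) to $(f_1,f_2)=(f,g)$ gives

$$
\int g\ell_\varepsilon\,d\lambda=\int x_2\,(e^{-\varepsilon x_1}-1)\,d\Lambda. \tag{9}
$$

Taking $g\ge0$ shows that $\ell_\varepsilon\le0$. For every test function $g$, the Cauchy–Schwarz inequality gives

$$
\Big|\int g\,(\ell_\varepsilon+\varepsilon Kf)\,d\lambda\Big|\le\|g\|_2\Big(\int(e^{-\varepsilon x_1}-1+\varepsilon x_1)^2\,d\Lambda\Big)^{1/2}.
$$

The last factor does not depend on $g$ and is $O(\varepsilon^2)$. Hence $\|\ell_\varepsilon+\varepsilon Kf\|_2=O(\varepsilon^2)$. Since $e^\ell-1-\ell\le\ell^2/2$ for $\ell\le0$,

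$$
U(\hat\theta(0,-\varepsilon f))\le\tfrac{\varepsilon^2}2\|Kf\|_2^2+O(\varepsilon^3).
$$

By (6), the left side equals

$$
-\varepsilon\int f\ell_\varepsilon\,d\lambda-\Psi(0,-\varepsilon f)=\tfrac{\varepsilon^2}2\langle f,Kf\rangle+O(\varepsilon^3).
$$

Thus $\langle f,(K-K^2)f\rangle\le0$. The operator $K-K^2$ is positive semidefinite, so it annihilates $f$. Such functions $f$ span a dense subspace, and therefore $K^2=K$.

**Step 4: the range of $K$.** Let $\mathcal V$ be the range. If $u\in\mathcal V$, then $|u|\le K|u|$ by Step 2, while $\|K|u|\|_2\le\|u\|_2$. So $|u|\in\mathcal V$, and $\mathcal V$ is a closed sublattice of $L^2(\lambda)$.

The sets $S$ with $1_S\mathcal V\subseteq\mathcal V$ form a $\sigma$-field $\mathcal S$, and $K$ commutes with multiplication by each such $1_S$. For $u\in\mathcal V$ we have $\{u>0\}\in\mathcal S$, because $u'1_{\{u>0\}}=\lim_n\min(u',nu^+)$ for $0\le u'\in\mathcal V$. By separability there is $v\ge0$ in $\mathcal V$ with maximal support $E_0$. For every $u\in\mathcal V$, the ratio $u/v$ is $\mathcal S$-measurable on $E_0$.

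We claim that $(E_0,\mathcal S,v^2\lambda)$ is purely atomic. Suppose instead that it has an atomless part $S_0$ of positive measure. Take a nonzero test function $f\ge0$ supported in $S_0$. Then $\langle Kf,v\rangle=\langle f,v\rangle>0$, so $\ell_\varepsilon\ne0$ for some small $\varepsilon$.

Let $S\in\mathcal S$. Nonnegative test functions supported in $S$ are uncorrelated with those supported in its complement, so they have no common jumps. By (9), the expert $\hat\theta(0,-\varepsilon f1_S)\in\Theta^*$ therefore has log-intensity $\ell_\varepsilon1_S$. In particular, $\ell_\varepsilon$ is supported in $S_0$.

The finite measure $\omega=\frac12(e^{\ell_\varepsilon/2}-1)^2\lambda$ is then nonzero and atomless on $\mathcal S$. Choose $S_1,S_2,\ldots\in\mathcal S$ with $\omega(S_j\triangle S_k)=\omega(E)/2$ for $j\ne k$. The corresponding experts are at mutual squared distance $\omega(E)/2$, which contradicts Lemma 3.

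Hence $\mathcal V$ is the closed span of the functions $v_i=v1_{E_i}$, where the $E_i$ are the atoms.

**Step 5: conclusion.** Choose test functions $f_i\ge0$ supported in $E_i$ with $\langle f_i,v_i\rangle=1$, and put $z_i=\int f_i\ell\,d\lambda$. If a test function $f$ is orthogonal to $\mathcal V$, then $\int f\ell\,d\lambda$ has mean and variance zero. Apply this to $1_S-\langle1_S,v_i\rangle f_i$ for $S\subseteq E_i$, and to $1_S$ for $S\subseteq E\setminus E_0$, with $S$ running through countable generating families of sets of finite measure. We obtain $\ell=\sum_iz_iv_i$ almost surely.

By Step 2, the variables $a,z_1,z_2,\dots$ are independent, and $a$ is centered normal with covariance $K_H/t$. Since $a$ takes values in $H$, the projection $K_H$ has finite rank. Let $H_0$ be its range.

We have $U=\frac12|a|^2+\sum_iA_i(z_i)$, and $\pi_{t'}$ is proportional to $e^{-(t'-t)U}\pi_t$ for $t'>t$. Independence now gives property 1. Property 2 holds with $\psi_i(s)=\Psi(0,sf_i)$, where $\psi_i''(0)=\|v_i\|_2^{-2}>0$. Finally, (7) and independence show that $\hat\theta(0,sf_i)$ has $a=0$ and $\ell=\psi_i'(s)v_i$. Substituting this in (6) gives property 3. ∎

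It remains to identify the factors.

**Theorem 6.** *Each $v_i$ in Theorem 5, after multiplication by a positive constant, is of Gamma or Tweedie type. With this normalization, $\pi^i$ is a multiple of Jeffreys prior for $\beta_i=1-z_i$.*

*Proof sketch.* Let $t\to0$ in properties 1 and 2. The Lévy measure of the posterior turns out to be a power times an exponential, so the variance function is a power of the mean. The term of order $t^{-2}$ in an expansion as $t\to\infty$ leaves only the powers $2$ and $3/2$.

We can now state the main theorem.

**Theorem 7.** *Let $\Theta$ be any model that satisfies (A1) and (A2). The following are equivalent.*

1. *$\Theta$ is horizon-independent.*
2. *There is a single $\sigma$-finite prior whose Bayesian strategy equals CNML for all $0<m<n$.*
3. *$\Theta$ is a dense subset of a product family $\mathcal M$.*

*In that case Jeffreys prior on $\mathcal M$ has property 2, and $R(m,n)=\ln\big(C_{\mathcal M}(m)/C_{\mathcal M}(n)\big)$.*

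*Proof.* Suppose that 3 holds. By Lemma 4, $\int p_\theta(t)\,dJ=C_{\mathcal M}(t)L_t$. Hence $\mathbb E[L_n\mid\mathcal F_m]=C_{\mathcal M}(m)L_m/C_{\mathcal M}(n)$, which gives 2 and the regret formula. A Bayesian strategy does not depend on the horizon, so 2 implies 1.

Suppose that 1 holds, and fix a positive $\theta_0\in\Theta^*$. By Theorems 5 and 6 and Lemma 4, each factor $v_i$ contributes at least $1/(2t)$ to

$$\int U\,d\pi_t=-C'(t)/C(t)<\infty.$$

So there are finitely many factors. They define a product family $\mathcal M(\theta_0)$ with base $\theta_0$, and the restriction of $\pi$ to $B(\theta_0)$ is $cJ$ for some $c>0$.

At the values $W_t=0$ and $X_i(t)=k_it$, expression (2) equals $e^{-tU}$. Lemma 4 therefore shows that $C=c\,C_{\mathcal M(\theta_0)}$. Writing $L_t^{\mathcal M}$ for the maximized likelihood of $\mathcal M$, we get

$$
\int_{\mathcal M(\theta_0)}p_\theta(t)\,\pi(d\theta)=C(t)\,L_t^{\mathcal M(\theta_0)}. \tag{10}
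$$

We next show that any two of these families are equal or disjoint. The family $\mathcal M(\theta_0)$ is the set of positive experts in the support of the restriction of $\pi$ to $B(\theta_0)$. In particular, it lies in $\Theta^*$. Divergences within a product family are finite. So $\theta\in\mathcal M(\theta_0)$ implies $\mathcal M(\theta_0)\subseteq B(\theta)$, and hence $\mathcal M(\theta_0)\subseteq\mathcal M(\theta)$. Then $\theta_0\in\mathcal M(\theta)$, and by symmetry the two families coincide.

Let $\mathcal M_1,\mathcal M_2,\dots$ be the distinct families that meet the countable set $\Theta_0$. By (3), (10) and the definition of $L_1$,

$$
\sum_jL_1^{\mathcal M_j}\le L_1\le\sup_jL_1^{\mathcal M_j}.
$$

Every term is positive and $L_1$ is finite, so there is only one family $\mathcal M$, and $L_1=L_1^{\mathcal M}$. Since $\mathcal M$ is closed among positive experts, $\Theta\subseteq\mathcal M$.

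Finally, suppose that $\Theta$ misses a nonempty open subset of $\mathcal M$. With positive probability, the maximizer of (2) at time $1$ lies in that subset. The logarithm of (2) is strictly concave in $(h,\beta)$, so $L_1<L_1^{\mathcal M}$ on this event. This is a contradiction, and so $\Theta$ is dense in $\mathcal M$. ∎

**Corollary 8.** *Assume (A1) and (A2).*

1. *For every horizon-independent model there is an integer $d$ such that $\frac d2\ln\frac nm\le R(m,n)\le d\ln\frac nm$. Thus every model whose regret grows faster than logarithmically is horizon-dependent.*
2. *If unconditional NML exists and does not depend on the horizon, then the model consists of one expert.*
3. *Consider a nondegenerate infinitely divisible natural exponential family on $\mathbb R^d$ whose parameter set has nonempty interior. If it is horizon-independent, then after an affine transformation its coordinates are independent Gaussian, Gamma and Tweedie 3/2 variables.*

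*Proof.* For 1, integrate the bounds in Lemma 4. For 2, note that $\mathbb EL_t=J(\mathcal M)/C_{\mathcal M}(t)$ is infinite unless $d=0$. For 3, consider the linear span of the constants and the log-likelihood ratios at time $1$. It is the space of affine functions of the observed vector. By Theorem 7, it is also the space of affine functions of the statistics in (2). ∎

## 4. Discussion

Each of our three assumptions is needed for Theorem 7.

*Sublinear regret.* Let $\lambda$ be Lebesgue measure on $[0,1]$, and take all intensities with $\frac12\le\rho\le\frac32$. If $N_t$ is the number of points up to time $t$, then $L_t=(3/2)^{N_t}e^{t/2}$. The model is horizon-independent with $R(m,n)=n-m$. Its minimax strategy ignores the data.

*Positivity.* Let the experts be unit-rate Poisson processes on the intervals $(0,b]$, $b>0$. The likelihood is proportional to $e^{-tb}$ when $b$ exceeds all observed points, and is zero otherwise. Its integral with respect to $db$ is $L_t/t$. This model is horizon-independent, but its experts have different supports.

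*Arbitrarily short initial segments.* Observe a Gamma process $X$ with shape $k$ and unknown rate $\beta$. Observe also $Y_t=B(X_t)$, where $B$ is an independent Brownian motion with unknown drift $\eta$. This is the variance-gamma model with its clock observed, and it is not a product family. Its likelihood is proportional to

$$\beta^{kt}\exp\big(-(\beta+\eta^2/2)X_t+\eta Y_t\big).$$

For $t>1/(2k)$, the integral against $\beta^{-3/2}d\beta\,d\eta$ equals the maximum times $\sqrt{2\pi}\,\Gamma(kt-\frac12)e^{kt}(kt)^{-kt}$. For smaller $t$ the integral diverges. So the Bayesian strategy is minimax whenever $m>1/(2k)$, but (A1) fails.

In this last example the posterior is defined only beyond a threshold, so Step 1 of Theorem 5 does not produce a Lévy process. A threshold of the same kind appears in Yahata's (2027) results on the duals of negative multinomial families.

We have not classified the models that need a minimal amount of initial data. Nor does our theorem cover discrete-time models that cannot be embedded in continuous time, such as the normal family with unknown mean and variance. In both cases non-product examples exist, so the answer must take a different form.

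## Appendix

### Proof of Lemma 1

By (1), $e^{R(t,n)}=\mathbb E[L_n\mid\mathcal F_m]/\mathbb E[L_t\mid\mathcal F_m]$. Thus $R(t,n)$ is $\mathcal F_m$-measurable for every $m>0$, up to null sets, and it is constant by the zero–one law. The same identity gives $R(m,n)=R(m,t)+R(t,n)$. Also $R\ge0$, since $\mathbb E[L_n\mid\mathcal F_t]\ge p_\theta(t)$ for all $\theta\in\Theta_0$. Hence $R(m,n)=\ln\big(C(m)/C(n)\big)$ with $C$ nonincreasing, and (A2) gives $C(t)^{1/t}\to1$.

The $\sigma$-finite measures $C(t)L_tP$ on $\mathcal F_t$ are consistent. Put $w=1/(1+L_1)$. Apply Kolmogorov's extension theorem to the finite measures $wC(n)L_nP$, $n=1,2,\dots$, and then divide by $w$. This gives a measure $\mathbf Q$ on infinite paths that equals $C(t)L_tP$ on each $\mathcal F_t$. For each $\delta=2^{-j}$, the measure $\mathbf Q$ is invariant under finite permutations of the blocks of length $\delta$, because $P$ and the $L_n$ are.

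Under the finite measure $w\mathbf Q$, the $\delta$-blocks after time $1$ are exchangeable given $\mathcal F_1$. By de Finetti's theorem their empirical distributions converge to a random law $G_\delta$. Given $\mathcal F_1$ and $G_\delta$, these blocks are i.i.d. with law $G_\delta$. The law of large numbers gives $G_{2\delta}=G_\delta\otimes G_\delta$. So the $G_\delta$ are the marginals of one random law $G$ on paths. It has stationary independent increments at dyadic times, and hence at all times by right-continuity. Being a limit of empirical distributions, $G$ is unchanged by finite permutations of blocks.

Write $G(f)=\int f\,dG$. Let $\pi$ be the law of $G$ under $w\mathbf Q$, multiplied by the density $1/G(w)$. Let $x_1,x_2,\dots$ be the unit blocks, and let $f\ge0$ be $\mathcal F_n$-measurable. Then

$$
\int G(f)\,d\pi=\int\frac{w(x_1)f(x_2,\dots,x_{n+1})}{G(w)}\,d\mathbf Q
=\int\frac{f(x_1,\dots,x_n)w(x_{n+1})}{G(w)}\,d\mathbf Q=\int f\,d\mathbf Q .
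$$

The outer equalities use conditional independence, and the middle one uses exchangeability. Thus $\mathbf Q=\int G\,d\pi$.

Now let $t$ be dyadic and $S\subseteq\mathcal X_t$ measurable. Since $L_{nt}$ is at most the product of the values of $L_t$ on the $n$ blocks,

$$
\int G(S)^n\,d\pi=\mathbf Q(S^n)\le C(t)\,\mathbb E[L_t1_S]^n .
$$

Letting $n\to\infty$ gives $G(S)\le\mathbb E[L_t1_S]$ for $\pi$-almost every $G$. Take a finite version of $L_t$, and apply this to the sets of a countable generating algebra intersected with $\{L_t\le M\}$, $M=1,2,\dots$. By the monotone class theorem, almost every $G$ satisfies $G\le L_tP$ on $\mathcal F_t$ for all dyadic $t$. By (F2), $G=P_\theta$ for some $\theta\in\Theta^*$. The continuous injection $\theta\mapsto P_\theta$ has a Borel inverse, so we may regard $\pi$ as a measure on $\Theta^*$. This proves (3).

Finally, if $\theta$ is within distance $r$ of $(0,1)$, then (F1) and the Cauchy–Schwarz inequality give

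$$
e^{-r^2}\le\mathbb E\sqrt{p_\theta(1)}\le P(w<\varepsilon)^{1/2}+\big(P_\theta(w)/\varepsilon\big)^{1/2}.
$$

Taking $\varepsilon$ small shows that $P_\theta(w)$ is bounded away from zero on this ball. Since $\int P_\theta(w)\,d\pi=C(1)\mathbb E[wL_1]<\infty$, the ball has finite mass. ∎

### Proof of Lemma 2

We write $p_\theta(x)$ for a jointly measurable version of the density of a block $x$.

**Step 1: repeated blocks.** Fix a dyadic $s>0$, and write $L=L_s$. Take increasing countable partitions of $\mathcal X_s$ that generate its $\sigma$-field and refine the partition by the value of $\lfloor L\rfloor$. Let $\mathbb E_k$ denote conditional expectation given the $k$th partition, and let $S$ be the cell that contains $x$. Averaging (3) at time $ns$ over $S^n$ gives

$$
\sup_{\theta\in\Theta_0}\big(\mathbb E_kp_\theta(x)\big)^n\le\frac1{C(ns)}\int\big(\mathbb E_kp_\theta(x)\big)^n\pi(d\theta)\le\big(\mathbb E_kL(x)\big)^n .
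$$

By martingale convergence, both outer terms tend to $L(x)^n$ for almost every $x$.

For almost every $x$, we also have $\mathbb E_kp_\theta(x)\to p_\theta(x)$ for $\pi$-almost every $\theta$. The $\pi$-integrals $C(s)\mathbb E_kL(x)$ converge to $C(s)L(x)=\int p_\theta(x)\,d\pi$. By Scheffé's lemma the convergence holds in $L^1(\pi)$. The functions are bounded by $L(x)+1$, so it holds in $L^n(\pi)$ as well. Hence

$$
\int\big(p_\theta(x)/L_s(x)\big)^n\,\pi(d\theta)=C(ns),\qquad n=1,2,\dots .
$$

Consider the image of $\pi$ on $[0,\infty)$ under $s^{-1}\ln\big(L_s(x)/p_\theta(x)\big)$, discarding infinite values. Its Laplace transform equals $C$ at all positive multiples of $s$. By uniqueness in the Hausdorff moment problem, this image does not depend on $x$. Any two dyadic numbers have a common multiple, so it does not depend on $s$ either. Call it $F$.

The Laplace transform of $F$ is continuous and agrees with the monotone function $C$ at dyadic points, so the two are equal. Thus, for almost every $x\in\mathcal X_s$,

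$$
\int\big(p_\theta(x)/L_s(x)\big)^{t/s}\,\pi(d\theta)=C(t)\qquad\text{for all }t>0. \tag{11}
$$

**Step 2: averaging.** For $x\in\mathcal X_1$ put $u_\theta(x)=\ln\big(L_1(x)/p_\theta(x)\big)\in[0,\infty]$. Let $Q\ll P$ be a probability measure on $\mathcal X_1$, and draw $x_1,x_2,\dots$ independently from $Q$. Put

$$
g_k(\theta)=\exp\Big(-\frac1k\sum_{i\le k}u_\theta(x_i)\Big),\qquad
\gamma_k=\frac1k\ln\frac{\prod_{i\le k}L_1(x_i)}{L_k(x_1,\dots,x_k)} .
$$

By (11) with $s=k$, we have $\int g_k^t\,d\pi=C(t)e^{-t\gamma_k}$. By the strong law and Fubini's theorem, almost surely $g_k\to g=\exp(-\int u_\theta\,dQ)$ for $\pi$-almost every $\theta$.

For $t\ge1$, the inequality of arithmetic and geometric means gives $g_k^t\le\frac1k\sum_{i\le k}e^{-u_\theta(x_i)}$. These upper bounds converge almost everywhere to $\int e^{-u_\theta}dQ$. The bounds and their limit all have $\pi$-integral $C(1)$. By the generalized dominated convergence theorem, $\gamma_k$ converges to some $\gamma\in[0,\infty]$, and

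$$
\int g^t\,d\pi=C(t)e^{-t\gamma} \tag{12}
$$

for $t\ge1$. Uniqueness of Laplace transforms extends (12) to all $t>0$.

For each $\theta\in\Theta^*$ we have $\gamma_k\le\frac1k\sum_{i\le k}u_\theta(x_i)$ almost surely, so $\gamma\le\int u_\theta\,dQ$. On the other hand, (12) and $C(t)^{1/t}\to1$ show that the $\pi$-essential supremum of $g$ is $e^{-\gamma}$. Since $\pi$ lives on $\Theta^*$, we conclude that $\gamma=\inf_{\Theta^*}\int u_\theta\,dQ$.

**Step 3: truncation.** Let $Q$ now be the law of a unit block under the expert $q$. Put $S_M=\{|\ln(L_1/p_q)|\le M\}$ and

$$
\alpha_M=Q(S_M),\qquad D_M(\theta)=\int_{S_M}\ln\frac{p_q}{p_\theta}\,dQ .
$$

Then $\alpha_M\to1$, and $D_M(\theta)\to D(q\|\theta)$ for every $\theta$. For large $M$, Step 2 applied to $Q(\cdot\mid S_M)$ gives

$$
\int e^{-tD_M}\,d\pi=C(t\alpha_M)\exp\big(-t\inf_{\Theta^*}D_M\big).
$$

The inequality $\ln y\ge1-1/y$ gives $D_M\ge-1$, and also $D_M\ge D_{M_0}-1$ for $M\ge M_0$. So dominated convergence applies, and

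$$
\int e^{-tD(q\|\theta)}\,d\pi=C(t)e^{-tc},\qquad c=\lim_M\inf_{\Theta^*}D_M .
$$

Pointwise convergence gives $c\le D(q\|\Theta^*)$. Letting $t\to\infty$ shows that $c$ is the $\pi$-essential infimum of $D(q\|\cdot)$, which gives the reverse inequality. ∎

### Proof of Lemma 3

Since $C(t)^{1/t}\to1$, we have $F[0,r]>0$ for all $r>0$. Let $q\in\Theta^*$. By (4), the image of $\pi$ on $[0,\infty)$ under $D(q\|\cdot)$ is $F$. Since $D\ge2\Delta^2$, the closed ball of radius $\varepsilon$ around $q$ has mass at least $F[0,2\varepsilon^2]$.

Bounded sets have finite mass, so bounded subsets of $\Theta^*$ are totally bounded. The set $\Theta^*$ is complete, which proves the first claim. For any expert $q$, the function $D(q\|\cdot)$ has bounded sublevel sets and is lower semicontinuous by Fatou's lemma. This proves the second claim. ∎

### Proof of Lemma 4

The integral and the supremum both factorize. After removing terms that do not depend on the parameters, the three integrals are

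$$
\int_{\mathbb R}e^{hy-th^2/2}\,dh=\sqrt{\frac{2\pi}t}\,e^{y^2/(2t)},\qquad
\int_0^\infty\beta^{kt-1}e^{-\beta x}\,d\beta=\Gamma(kt)\,x^{-kt},
$$
$$
\int_0^\infty\beta^{-3/2}e^{-\beta x-kt/\beta}\,d\beta=\sqrt{\frac{\pi}{kt}}\,e^{-2\sqrt{ktx}} .
$$

The corresponding suprema of the likelihood are $e^{y^2/(2t)}$, $(kt/x)^{kt}e^{-kt}$ and $e^{-2\sqrt{ktx}}$. Dividing gives (5).

For the Gaussian and Tweedie terms, $-c'/c=1/(2t)$. For the Gamma term, $-c'/c=k\big(\ln(kt)-\Gamma'(kt)/\Gamma(kt)\big)$. The claim follows from the standard bounds $1/(2y)<\ln y-\Gamma'(y)/\Gamma(y)<1/y$. ∎

### Proof of Theorem 6

We drop the index $i$ from $v$, $z$, $A$ and $\psi$. Let $\nu$ be the image under $v$ of the restriction of $\lambda$ to $\{v>0\}$, and put $b=\int x\,\nu(dx)\in(0,\infty]$. Then $A'(z)\to-b$ as $z\to-\infty$. Let $\Lambda\ne0$ be the Lévy measure in property 2, which lives on $(-\infty,0)$.

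**Step 1: small $t$.** Fix $r>1$. Let $\mu_t$ and $\tilde\mu_t$ be the laws of $tz$ under $\pi_t$ and $\pi_{rt}$, respectively. By property 1,

$$
\tilde\mu_t(dx)=c_t\,e^{-(r-1)tA(x/t)}\mu_t(dx) \tag{13}
$$

for some constants $c_t$. By property 2 and Sato (1999, Corollary 8.9), as $t\to0$,

$$
\mu_t/t\to\Lambda,\qquad\tilde\mu_t/t\to r\Lambda_r
$$

vaguely on $(-\infty,0)$, where $\Lambda_r(S)=\Lambda(rS)$. The slope of $x\mapsto tA(x/t)$ tends to $-b$, uniformly on compact subsets of $(-\infty,0)$.

We first show that $b<\infty$. The support of $\Lambda$ contains two points $x_1<x_2$. Otherwise $z$ would be a scaled Poisson variable, on a lattice whose spacing is proportional to $1/t$, whereas by property 1 its laws are mutually absolutely continuous. Choose $r>1$ with $x_1/r<x_2$. Take disjoint compact intervals $I_1,I_2\subset(-\infty,0)$ that contain $x_1/r$ and $x_2$, respectively, in their interiors. If $b=\infty$, then (13) gives

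$$
\tilde\mu_t(I_1)\,\mu_t(I_2)\le o(1)\,\tilde\mu_t(I_2)\,\mu_t(I_1).
$$

After division by $t^2$, the left side stays bounded away from zero and the right side tends to zero. Hence $b<\infty$.

Now let $r>1$ be arbitrary. We have $tA(x/t)\to b|x|$ locally uniformly on $(-\infty,0)$. Passing to the limit in (13) shows that $\Lambda_r$ is a positive multiple of $e^{-(r-1)b|x|}\Lambda$. So every dilation maps the Radon measure $e^{b|x|}\Lambda$ to a multiple of itself. The multiplier is continuous and multiplicative in $r$, and hence a power of $r$. By uniqueness of Haar measure,

$$
\Lambda(dx)=\mathrm{const}\cdot|x|^{p-3}e^{-b|x|}\,dx .
$$

Here $p>0$, because $\Lambda$ is a Lévy measure. Since $\psi''(s)=\int x^2e^{sx}\Lambda(dx)$, we obtain

$$
V(s):=1/\psi''(s)=c\,(b+s)^p\qquad\text{for some }c>0. \tag{14}
$$

**Step 2: large $t$.** For $s$ near $0$, put $z_s=\psi'(s)$ and $U_s(z)=A(z)-sz+\psi(s)$. By property 3, $A$ is finite, and hence analytic, near $0$. The same property gives $A'(z_s)=s$ and $U_s(z_s)=0$, so $U_s\ge0$ by convexity.

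By properties 1 and 2, $e^{-tU_s}\pi^i/C_i(t)$ is a probability measure for every $t>0$. Under it, $U_s$ has mean $-C_i'(t)/C_i(t)$, which does not depend on $s$. The second moment of $U_s$ is finite and nonincreasing in $t$.

Under the same measure, the $j$th cumulant of $z$ is $\psi^{(j)}(s)/t^{j-1}$. By Chernoff's bound, $z$ leaves any fixed neighborhood of $z_s$ with exponentially small probability. By the Cauchy–Schwarz inequality, this event contributes an exponentially small amount to the mean of $U_s$ and to each moment of $z$. We may therefore expand $U_s$ to fourth order around $z_s$:

$$
-\frac{C_i'(t)}{C_i(t)}=\frac1{2t}+\frac1{t^2}\Big(\frac{A'''(z_s)\psi'''(s)}6+\frac{A''''(z_s)\psi''(s)^2}8\Big)+O(t^{-5/2}).
$$

We have $A''=V$, $A'''=VV'$, $A''''=V(V'^2+VV'')$ and $\psi'''=-V'/V^2$. By (14), the coefficient of $t^{-2}$ is therefore

$$
\frac{3VV''-V'^2}{24V}=\frac c{24}\,p\,(2p-3)\,(b+s)^{p-2}.
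$$

This must be constant in $s$, which is the first differential equation of Bartlett et al. (2013). Since $p>0$, it forces $p=2$ or $p=3/2$.

**Step 3: identification.** By (14), the function $M(z)=b+A'(z)=\int xe^{zx}\nu(dx)$ solves $M'=cM^p$ near $0$. After rescaling $v$, the solution is $k(1-z)^{-1}$ if $p=2$, and $k(1-z)^{-2}$ if $p=3/2$. By uniqueness of Laplace transforms, $\nu(dx)$ is $kx^{-1}e^{-x}dx$ or $ke^{-x}dx$, respectively.

Finally, apply Lemma 4 to this one factor with $X(t)=t(k+s)$. It shows that, under the normalized measure $e^{-tA}J$, the variable $tz$ has cumulant generating function $t\sup_z\{sz-A(z)\}=t\psi(s)$ near $0$. This measure is therefore the law of $z$ under $\pi_t$, and so $\pi^i$ is a multiple of $J$. ∎
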